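\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\diag{\mathrm{diag}}

\begin{document}
\title{Optimal polynomial-time estimation for covariance matrices with pivotal variables: a degree profile approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some variables are correlated with many others, the rows of a covariance matrix are far from equally sparse. For an arbitrary sequence $d$ of row sparsities we define an explicit index $R(d)$. We construct a polynomial-time estimator, which does not use $d$, whose operator norm error is at most $\sqrt{R(d)/n}$ up to logarithmic factors. It detects the pivotal variables from residual row energies and then selects their companions by a semidefinite program. Under the planted clique conjecture and its bipartite version, no polynomial-time method can lower $R(d)$ by a power of the dimension $p$, for any $d$ whose entries exceed an absolute constant. With only two levels of sparsity, optimality holds at every polynomial sample size under the ordinary planted clique conjecture. In that model about $p^{5/6}$ observations can suffice where thresholding and the sample covariance both need $p$. The index also reveals a new obstruction: additional pivotal variables can leave the minimax rate unchanged and yet slow the best polynomial-time rate.
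\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with covariance matrix $\Sigma=(\sigma_{ij})$. Suppose that, after an unknown relabelling of the variables,
\begin{equation}\label{profile}
|\{j:\sigma_{ij}\neq0\}|\le d_i,\qquad p\ge d_1\ge\dots\ge d_p\ge1 .
\end{equation}
We call $d=(d_1,\dots,d_p)$ the \emph{degree profile}. When all $d_i$ equal $m$, thresholding has operator norm error $m\sqrt{\log p/n}$ (Bickel and Levina, 2008), and this is minimax when $p$ is polynomially larger than $n$ and $m$ is not too large (Cai and Zhou, 2012). El Karoui (2008) analysed thresholding for less uniform patterns.

Zhao, Zhao and Zhu (2014) argued that a common bound on the rows is unrealistic for factor models, social relations and citations. They called the variables with dense rows \emph{pivotal} and proposed pivotal variable detection (PVD): rank the variables by the row energies $\sum_j\hat\sigma_{ij}^2$, estimate the selected block separately, and threshold the rest. Their detection theory needs pivotal energies of order at least $pn^{-1/4}$, and their estimation theory is confined to factor models. Hero and Rajaratnam (2012) and Tan et al.\ (2014) gave other methods for finding and fitting such hubs. These works leave open how accurately a general covariance matrix with pivotal variables can be estimated by a feasible procedure, and whether detecting those variables helps.

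Feasibility is an essential part of the question. For a single spiked block, Cai, Ma and Wu (2015) attained the minimax rate by exhaustive search and asked for the computational limits of estimation in operator norm. Planted clique barriers are known for sparse principal components (Berthet and Rigollet, 2013; Brennan and Bresler, 2019) and sparse canonical correlations (Gao, Ma and Zhou, 2017). They concern one block of low rank. Under (\ref{profile}), many blocks of different shapes can coexist and conceal one another.

In this paper we determine the polynomial-time rate for an arbitrary profile. The two-stage form proposed by Zhao, Zhao and Zhu (2014) turns out to be optimal, provided the selected block also contains a suitable set of companions of the pivotal variables. Section~2 defines the index $R(d)$ and the detection method. Section~3 gives the estimator and its error bound. Section~4 gives matching lower bounds. Two of their three components hold at every polynomial sample size, and the third is proved for $n\ge p$. Section~5 treats particular models, and the proofs are in the Appendix.

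We use the following notation. For index sets $I_1,I_2$, the corresponding submatrices of $A$ are $A_{I_1I_2}$, $A_{I_1\cdot}$ and $A_{\cdot I_2}$. The operator norm is $\|A\|$, and $\|A\|_{\max}$ is the largest absolute entry. The indicator vector of a set $S$ is $\one_S$, and $\Pi_S=\diag(\one_S)$. We take $p\ge2$ and put $\ell=1+\lceil\log_2p\rceil$. The letters $C,c,C_0,C_1$ denote absolute positive constants.

\section{Pivotal variable detection for a general degree profile}

\subsection{The index of a profile}

Let $\cP(d)$ be the class of distributions satisfying two conditions.
\begin{description}
\item[(A1)] $E\exp(v^TX_1)\le\exp(\|v\|^2/2)$ for all $v\in\mathbb R^p$.
\item[(A2)] $\Sigma$ satisfies (\ref{profile}) after some relabelling.
\end{description}
Condition (A1) fixes the scale and holds for $\cN(0,\Sigma)$ when $\|\Sigma\|\le1$. An unknown mean can be removed by differencing pairs of observations.

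Put $\nu(t)=|\{i:d_i\ge t\}|$. For real numbers $1\le y\le x$, consider the requirements
\begin{align}
&\nu(x)\ge y^2, &&\nu(y)\ge xy; \tag{a}\\
&\nu(x)\ge y, &&\nu(y)\ge x, &&x\le\sqrt p; \tag{b}\\
&\nu(x)\ge x^2y^2/p, &&\nu(y)\ge x^2/\sqrt p, &&x\ge\sqrt p. \tag{c}
\end{align}
Let $R_1,R_2,R_3$ be the largest values of $xy$ under (a), (b), (c) respectively, with $R_3=0$ if no pair satisfies (c). The index of the profile is
\begin{equation}
R=R(d)=\max(R_1,R_2,R_3).
\end{equation}

\begin{remark}\rm
Think of a block with $x$ nonzero entries per row and $y$ per column, all of size $n^{-1/2}$. No single entry is visible, but the block has norm $\sqrt{xy/n}$. Under (a), it can be spread so thinly that no method can estimate it. Under (b), it is a complete block whose row energies are below the noise level. Under (c), its rows can be detected, but the profile leaves room for many other rows of equal energy, which act as decoys.
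\end{remark}

\begin{proposition}\label{p1}
For every profile, $d_1\le R_1\le R\le p$ and $R\le p^{1/20}\max(R_1,R_2)$.
\end{proposition}

\subsection{Identification of pivotal variables and their companions}

Split the data into three parts of size $\lfloor n/3\rfloor$, with sample second moment matrices $S_0,S_1,S_2$. Let $\tau=C_0\sqrt{\ell/n}$ with $C_0$ large. Obtain $\hat\Sigma^\tau$ from $S_0$ by setting to zero the entries of absolute value at most $\tau/2$. Define
\[
Y_a=(S_a-\hat\Sigma^\tau)/\tau\quad(a=1,2),\qquad \hat r_i=(Y_1Y_2)_{ii},\qquad \hat J=\{i:\hat r_i\ge5\sqrt p\}.
\]
The score $\hat r_i$ is an unbiased estimate of the energy that thresholding has missed in row $i$, in units of $\tau^2$. The members of $\hat J$ are the detected pivotal variables.

We next look for a small set of columns that accounts for the missed part of these rows. Fix an integer $k\ge2$ and put $K=3k\ell$. Let $\hat J_k$ consist of the $\lfloor k^2/p\rfloor$ members of $\hat J$ with the largest scores, or all of $\hat J$ if it is smaller. For $w\in\mathbb R^p$, let $\hat G(w)$ be the symmetric part of $\{Y_1(I-\diag(w))Y_2\}_{\hat J\hat J}$. Solve, to additive accuracy one, the semidefinite program
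\begin{equation}\label{sdp}
\begin{aligned}
&\text{minimize}&&\lambda_{\max}\{\hat G(w)-\Lambda\}\\
&\text{subject to}&&w\in[0,1]^p,\quad \textstyle\sum_jw_j\le K,\\
&&&\Lambda=\Lambda^T,\quad\|\Lambda\|_{\max}\le2\sqrt p,\quad\|\Lambda_{\hat J_k\hat J_k}\|\le2k .
\end{aligned}
\end{equation}
Call the solution $(\hat w,\hat\Lambda)$, with $\hat w=0$ if $\hat J$ is empty. The \emph{companions} are the variables with $\hat w_j\ge1/2$, and we set
\[
\hat H_k=\hat J\cup\{j:\hat w_j\ge1/2\}.
\]

\begin{theorem}\label{t1}
Under (A1) and (A2), the following holds with probability at least $1-p^{-10}$. For every integer $k>R$ with $3K\le\min(p,n/\ell)$,
\[
|\hat H_k|\le3K\qquad\text{and}\qquad\|(\Sigma-\hat\Sigma^\tau)_{\cdot\hat H_k^c}\|\le C\tau\ell\sqrt k .
\]
\end{theorem}

\begin{remark}\rm
No separation between pivotal and non-pivotal variables is assumed. The theorem says that the variables left out are jointly harmless. Choosing weights to minimize a top eigenvalue is an idea from robust mean estimation (see Cheng, Diakonikolas and Ge, 2019). An entrywise bounded correction such as $\Lambda$ appears in the dual of the sparse PCA relaxation of d'Aspremont et al.\ (2007).
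\end{remark}

\section{PVD-based covariance matrix estimation}

Let $\mathcal K$ be the set of powers of two $k\ge2$ with $9k\ell^2\le n$, and let $C_1$ be a large constant. The procedure has four steps.
\begin{description}
\item[\it Step 1.] Compute $\hat\Sigma^\tau$, the scores $\hat r_i$ and the set $\hat J$.
\item[\it Step 2.] For each $k\in\mathcal K$, compute $\hat H_k$. If $3K>p$, take $\hat H_k=\{1,\dots,p\}$ instead.
\item[\it Step 3.] Let $\hat\Sigma_k$ equal $S_1$ on $\hat H_k\times\hat H_k$ and $\hat\Sigma^\tau$ elsewhere.
\item[\it Step 4.] Following Lepski (1991), return $\hat\Sigma=\hat\Sigma_{\hat k}$, where $\hat k$ is the smallest $k\in\mathcal K$ such that $\|\hat\Sigma_k-\hat\Sigma_{k'}\|\le2C_1\tau\ell\sqrt{k'}$ for all larger $k'\in\mathcal K$.
\end{description}
The running time is polynomial in $n$ and $p$, and the profile is never used.

\begin{theorem}\label{t2}
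Assume (A1), (A2) and $n\ge18R\ell^2$. With probability at least $1-p^{-10}$,
\[
\|\hat\Sigma-\Sigma\|\le C\sqrt{\frac{R(d)\log^3p}{n}} .
\]
\end{theorem}

In particular, $d$ may be taken to be the actual degree sequence of $\Sigma$, with any zero replaced by one.

\section{Optimality of the PVD-based estimate}

The lower bounds assume $d_p\ge13$. Raising every smaller $d_i$ to $13$ changes $R$ by at most a constant factor, because each newly admissible pair has $y\le13$ and $R\ge d_1$.

\subsection{A brief review of the planted clique conjectures}

We say that a test \emph{succeeds} if the sum of its two error probabilities tends to zero. The following conjectures are assumed for each fixed $\delta>0$ and along every sequence of sizes tending to infinity.
\begin{description}
\item[(PC)] If $\kappa\le N^{1/2-\delta}$, no polynomial-time test succeeds in distinguishing the random graph $G(N,1/2)$ from the same graph with a clique planted on $\kappa$ uniformly chosen vertices.
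\item[(BPC)] Let $N_1,N_2$ be polynomially related and $\kappa_i\le N_i^{1/2-\delta}$. No polynomial-time test succeeds in distinguishing a random $N_1\times N_2$ bipartite graph of density $1/2$ from the same graph with a uniformly placed complete $\kappa_1\times\kappa_2$ subgraph.
\end{description}
The second is implied by the bipartite conjecture of Brennan and Bresler (2020). As usual in this literature, algorithms are randomized, may depend on the parameter sequence, and may perform real arithmetic and draw normal variables. See Ma and Wu (2015) for discretization.

\subsection{Statistical and computational lower bounds}

The first component of the index governs estimation with unlimited computation.

\begin{theorem}\label{t3}
Let $d_p\ge13$. For every $n$ and every estimate $\tilde\Sigma$, there is a normal distribution in $\cP(d)$ under which
\[
P\big\{\|\tilde\Sigma-\Sigma\|\ge c\min(1,\sqrt{R_1/n})\big\}\ge1/4 .
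\]
If $n\ge18R_1\ell^2$, an exhaustive search attains error $C\ell\sqrt{R_1/n}$ with probability at least $1-p^{-10}$ throughout $\cP(d)$.
\end{theorem}

The other two components are the price of polynomial time.

\begin{theorem}\label{t4}
Fix $0<\varepsilon<1/10$. Take any sequence of $(n,p,d)$ with $p\to\infty$, $n\le p^{O(1)}$ and $d_p\ge13$. In either of the cases below, no polynomial-time estimate satisfies
\begin{equation}\label{toogood}
P\big\{\|\tilde\Sigma-\Sigma\|\le p^{-\varepsilon}\min(1,\sqrt{\rho/n})\big\}\ge0.9
\end{equation}
for all normal distributions in $\cP(d)$.
\begin{itemize}
\item[(i)] (PC) holds and $\rho=\max(R_1,R_2)$.
\item[(ii)] (PC) and (BPC) hold, $n\ge p$ and $\rho=R$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
For every profile with $d_p\ge13$, part (ii) shows that $R(d)$ in Theorem~\ref{t2} cannot be lowered by a power of $p$. When $R_3\le\max(R_1,R_2)$, part (i) gives this at each polynomial sample size. We have not closed the remaining case, in which $R_3$ dominates and $n<p$. By Proposition~\ref{p1}, the upper and lower bounds on the error then differ by at most $p^{1/40+o(1)}$. We do not claim that the logarithmic factors are sharp.
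\end{remark}

\section{Applications and comparisons}

\subsection{The two-level model and the sparse factor model}

The division into pivotal and non-pivotal variables in Zhao, Zhao and Zhu (2014) corresponds to a profile with two values.

\begin{proposition}\label{p2}
Let $d_i=D$ for $i\le s$ and $d_i=m\le D$ for $i>s$, where $1\le s\le p$. Then $R_3\le\max(R_1,R_2)$, and
\begin{align*}
R_1&=p\wedge\max\big\{m^2,\ s\wedge D^2,\ D(m\wedge\sqrt s)\big\},\\
R&=p\wedge\max\big\{m^2,\ (s\wedge D)^2,\ D(m\wedge\sqrt s),\ (D\wedge\sqrt p)(m\wedge s)\big\}.
\end{align*}
\end{proposition}

For $m\ge13$, Theorems~\ref{t2} and \ref{t4}(i) therefore determine the polynomial-time rate in this model at every polynomial sample size, under (PC) alone.

The sparse factor model has $\Sigma=BB^T+\Sigma_u$, where $B$ has $s$ nonzero rows and each row of $\Sigma_u$ has at most $m$ nonzero entries. It is covered with $D=p\wedge(s+m)$, which gives $R\asymp p\wedge(s+m)^2$ for any number of factors. Because of the scaling in (A1), this bound addresses weak factors and does not supersede results that exploit strong ones.

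\subsection{A comparison with thresholding and the sample covariance}

Let $R_0$ be the largest $xy$ with $1\le y\le x$, $\nu(x)\ge y$ and $\nu(y)\ge x$. Each of (a)--(c) implies these inequalities, so $R\le R_0$. When $d_p\ge2$, the class contains a complete block of about $y/2$ by $x/2$ equal entries lying just below the threshold. Hence the worst-case error of $\hat\Sigma^\tau$ is at least of order $\min(1,\sqrt{R_0/n})$. That of the sample covariance is at least of order $\sqrt{p/n}$.

If $d_1\le\sqrt p$, then $R_2=R_0$. Under (PC), efficient screening then gains no power of $p$. Once pivotal degrees exceed $\sqrt p$, the gain can be polynomial. For $s=m=p^{1/3}$ and $D=p^{2/3}$,
\[
R=R_1=p^{5/6},\qquad R_0=p .
\]
The PVD-based estimate is nearly minimax here, and it is consistent at sample sizes where both classical estimates fail.

To see the effect of decoys, give degree $p^{0.55}$ to $s$ variables, degree $p^{0.1}$ to another $p^{0.6}$, and degree $13$ to the rest. If $s=p^{0.15}$, then $R\asymp R_1\asymp p^{0.6}$. If $s=p^{0.3}$, then $R_1\asymp R_2\asymp p^{0.6}$ still, but $R\asymp p^{0.65}$. The additional pivotal variables open a computational gap without changing the minimax rate.

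\section{Appendix}

Throughout, the variables are labelled so that (\ref{profile}) holds.

\subsection{Proofs of the propositions}

\noindent{\it Proof of Proposition \ref{p1}.}
The pair $(d_1,1)$ satisfies (a), and each of (a)--(c) forces $xy\le p$. Put $\rho_0=\max(R_1,R_2)$. Suppose that $(x,y)$ satisfies (c) with $k=xy>\rho_0$, and let $q=k/\sqrt p$. Then $y\le q\le\sqrt p$ and $\nu(x)\ge q^2$. The pair $(x,\,y\wedge(x/\sqrt p))$ satisfies (a). The pairs $(\sqrt p,y)$ and $(q^2\wedge\sqrt p,\,q^2\wedge\sqrt p)$ satisfy (b). As $\rho_0<k\le p$, it follows that
\begin{equation}\label{three}
\rho_0\ge x^2/\sqrt p,\qquad\rho_0\ge y\sqrt p,\qquad\rho_0\ge q^4 .
\end{equation}
Multiplying these with exponents $3$, $6$ and $1$ gives $\rho_0^{10}\ge k^{10}p^{-1/2}$. $\blacksquare$

\medskip\noindent{\it Proof of Proposition \ref{p2}.}
Here $\nu=p$ on $[1,m]$, $\nu=s$ on $(m,D]$, and $\nu=0$ beyond $D$. Separate the cases $x\le m$, $y\le m<x$ and $m<y$. Under (a), they bound $xy$ by $m^2\wedge p$, by $p\wedge\{D(m\wedge\sqrt s)\}$ and by $s\wedge D^2$. Under (b), they bound it by $m^2\wedge p$, by $(D\wedge\sqrt p)(m\wedge s\wedge\sqrt p)$ and by $(s\wedge D\wedge\sqrt p)^2$. In both lists the first and third values are attained with $x=y$. The second is attained with $y=m\wedge\sqrt s$ under (a), and with $y=m\wedge s\wedge\sqrt p$ under (b).

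A pair satisfying (c) with $y\le m$ also satisfies (a). If it has $y>m$, then $s,D\ge\sqrt p$, and so $R_2=p$. The formulas follow. $\blacksquare$

\subsection{Proofs of the upper bounds}

Put $M=(\Sigma-\hat\Sigma^\tau)/\tau$, $r_i=\|M_{i\cdot}\|^2$ and $Z_a=(S_a-\Sigma)/\tau$, so that $Y_a=M+Z_a$.

\begin{lemma}\label{l1}
Let $n\ge3\ell$. With probability at least $1-p^{-10}$, we have $\|M\|_{\max}\le1$, $M$ vanishes wherever $\Sigma$ does, and
\begin{align}
|u^TZ_av|&\le\sqrt t,\label{e1}\\
|u^TM\Pi_{S^c}Z_av|&\le\sqrt t\,\|\Pi_{S^c}Mu\|,\label{e2}\\
|u^TZ_1Z_2v|&\le\sqrt{2tp}\label{e3}
\end{align}
for $a=1,2$, all integers $1\le t\le\min(p,n/\ell)$, all unit vectors $u,v$ with at most $t$ nonzero entries each, and all sets $S$ with $|S|\le t$.
\end{lemma}

\noindent{\it Proof.}
Fix a subspace of dimension at most $2t$. By Bernstein's inequality and a net argument (Vershynin, 2011, Theorem 5.39 and Remark 5.40), the bilinear form $S_a-\Sigma$ on this subspace has norm at most $C\{\sqrt{(t+z)/n}+(t+z)/n\}$, except with probability $2e^{-z}$. Take $z=30t\log p$. For large $C_0$ the bound is at most $\tau\sqrt t/4$.

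With $a=0$ and $t=1$, this gives $\|S_0-\Sigma\|_{\max}\le\tau/4$, and hence both claims about $M$. The supports of $u,v$ and the set $S$ can be chosen in at most $p^{6t}$ ways. For (\ref{e1}), use the coordinate subspace of the two supports. For (\ref{e2}), condition on $S_0$ and use the span of the coordinate vectors in the support of $v$ and the vectors $\Pi_{S^c}Me_i$, with $i$ in the support of $u$. Conditioning on $S_1$ in the same way gives $|u^TZ_1Z_2v|\le\sqrt t\|Z_1u\|$. Splitting the coordinates into $\lceil p/t\rceil$ groups and applying (\ref{e1}) gives $\|Z_1u\|^2\le2p$, which proves (\ref{e3}). A union bound finishes the proof. $\blacksquare$

\medskip
We work on this event from now on, and use two elementary facts. First, if a matrix is partitioned by rows or by columns, its squared norm is at most the sum of the squared norms of the parts. Second, the Cauchy--Schwarz inequality on the support of each row gives
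\begin{equation}\label{rc}
\|A\|^2\le\max_i\|A_{i\cdot}\|^2\cdot\max_j|\{i:A_{ij}\ne0\}| .
\end{equation}

\begin{lemma}\label{l2}
If $k$ is an integer with $R_1<k\le p$, there is a set $T$ with $|T|\le K$ and $\|M_{\cdot T^c}\|^2\le K$.
\end{lemma}

\noindent{\it Proof.}
The pair $(\sqrt k,\sqrt k)$ violates (a), so $d_k<\sqrt k$. Put $1,\dots,k$ into $T$. Every remaining column has at most $d_k$ nonzero entries. By (\ref{rc}), the rows with $d_i<k/d_k$ contribute at most $k$ to the squared norm.

Divide the other rows into at most $\ell$ nonempty groups $\{i:x\le d_i<2x\}$, where $x=2^jk/d_k$ and $j\ge0$. As $x\le d_1<k$, the number $y=k/x$ satisfies $1\le y\le d_k\le x$. Thus $\nu(y)\ge k=xy$, and the failure of (a) gives $\nu(x)<y^2$. The group therefore has fewer than $2xy^2=2ky$ nonzero entries. Fewer than $2k$ columns contain more than $y$ of them; add these columns to $T$. By (\ref{rc}), the group contributes at most $2k$ on the remaining columns. Both $|T|$ and the squared norm are at most $k+2k\ell\le K$. $\blacksquare$

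\medskip
The set $T$ is unknown. The next lemma shows that a substitute for it need only be checked on two small sets of rows.

\begin{lemma}\label{l3}
Let $R<k\le p$ and $q=k/\sqrt p$, and let $U$ be the strictly upper triangular part of $M$. Suppose that a set $F$ satisfies
\begin{equation}\label{energy}
r_i\le9x\quad\text{whenever } i\notin F,\ x\ge\sqrt p\text{ and }\nu(x)<q^2 .
\end{equation}
Then there is a set $T'$ with $|T'|\le2q\ell$ and $\|U_{(F\cup T')^c\,\cdot}\|^2\le Ck\ell^2$.
\end{lemma}

\noindent{\it Proof.}
The pair $(\sqrt k,\sqrt k)$ violates (b), so
\begin{equation}\label{corner}
\nu(\sqrt k)<\sqrt k .
\end{equation}
As $U$ is upper triangular, its columns with $d_j\ge\sqrt k$ have fewer than $k$ nonzero entries in total. Divide the other columns into at most $\ell$ groups according to $y\le d_j<2y$, where $y<\sqrt k$ is a power of two. Fix a group and put $x=k/y$. It suffices to bound its squared norm by $Ck\ell$ after deleting the rows in $F$ and at most $2q$ further rows.

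\emph{Case 1: $x\le\sqrt p$.} If $\nu(y)<x$, the group has fewer than $2k$ nonzero entries, and we are done. Otherwise put $z=\nu(y)\wedge\sqrt p\ge x$. We claim that $\nu(x')<k/x'$ for all $x'\in[x,z]$. For $x'>k$ this follows from $d_1<k$. For $x'\le k$, we have $\nu(k/x')\ge\nu(y)\ge x'$, and the claim follows because $(x',k/x')$ violates (b). Consequently
\[
\sum_{i:\,d_i\ge x}(d_i\wedge z)=x\nu(x)+\int_x^z\nu(x')\,dx'\le k\ell .
\]
Row $i$ has at most $d_i\wedge\nu(y)$ nonzero entries in the group. This is at most $d_i\wedge z$ unless $z=\sqrt p<d_i$. By the claim there are fewer than $q$ such exceptional rows, and we delete them. The other rows with $d_i\ge x$ have at most $k\ell$ nonzero entries in total. The rows with $d_i<x$ contribute at most $2k$, by (\ref{rc}).

\emph{Case 2: $x>\sqrt p$.} Since (c) fails, either $\nu(x)<q^2$ or $\nu(y)<x^2/\sqrt p$. In the first event, (\ref{energy}) and (\ref{rc}) give the bound $18k$. In the second, the group has fewer than $2yx^2/\sqrt p=2qx$ nonzero entries. Delete the rows containing more than $x$ of them, of which there are fewer than $2q$. Then (\ref{rc}) gives the bound $2k$. $\blacksquare$

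\medskip\noindent{\it Proof of Theorem \ref{t1}.}
Let $q=k/\sqrt p$. By (\ref{e2}) and (\ref{e3}) with $t=1$,
\[
|\hat r_i-r_i|\le2\sqrt{r_i}+\sqrt{2p}\le4\sqrt p .
\]
Thus $d_i\ge r_i\ge\sqrt p$ on $\hat J$, and $r_i\le9\sqrt p$ off $\hat J$. By (\ref{corner}), every index in $\hat J$ is less than $\sqrt k$. Hence $|\hat H_k|\le\sqrt k+2K\le3K$.

We check (\ref{energy}) for $F=\hat J_k$. It is clear for $i\notin\hat J$. If $i\in\hat J\setminus\hat J_k$, more than $q^2$ indices $j$ have $\hat r_j\ge\hat r_i$. When $\nu(x)<q^2$, one of them has $r_j\le d_j<x$, so $r_i\le x+8\sqrt p\le9x$. Let $T'$ be the set given by Lemma~\ref{l3}. We bound $M_{\cdot\hat H_k^c}$ on three collections of rows.

\emph{Rows outside $\hat J$.} The rows in $T'\setminus\hat J$ have total energy at most $9\sqrt p\,|T'|\le18k\ell$. With Lemma~\ref{l3}, this gives
\[
\|M_{\hat J^c\hat H_k^c}\|\le\|M_{\hat J^c\hat J^c}\|\le1+2\|U_{\hat J^c\cdot}\|\le C\ell\sqrt k .
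\]

\emph{Rows in $\hat J\setminus(\hat J_k\cup T')$.} Their part above the diagonal is controlled by Lemma~\ref{l3}. Their remaining part has fewer than $k$ entries. So these rows also have norm at most $C\ell\sqrt k$.

\emph{Rows in $\hat J_k$ or in $\hat J\cap T'$.} Let $G(w)=\{M(I-\diag(w))M\}_{\hat J\hat J}$, and let $\Lambda_0$ be the symmetric part of $(Z_1Z_2)_{\hat J\hat J}$. By (\ref{e3}) and $|\hat J_k|\le k^2/p$, the matrix $\Lambda_0$ is feasible in (\ref{sdp}). For $w=\one_S$ with $|S|\le K$, and a unit vector $u$ supported on $\hat J$,
\[
u^T\{\hat G(w)-\Lambda_0-G(w)\}u=u^TM\Pi_{S^c}(Z_1+Z_2)u-u^TZ_1\Pi_SZ_2u .
\]
By (\ref{e1}) and (\ref{e2}), the absolute value is at most $2\sqrt{K\,u^TG(w)u}+K\le u^TG(w)u/2+3K$. Therefore
\begin{equation}\label{sandwich}
\tfrac12G(w)-3KI\preceq\hat G(w)-\Lambda_0\preceq\tfrac32G(w)+3KI .
\end{equation}
All three terms are affine in $w$, and the vectors $\one_S$ are the vertices of the feasible set for $w$. So (\ref{sandwich}) holds for every feasible $w$.

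By Lemma~\ref{l2}, the objective at $(\one_T,\Lambda_0)$ is at most $9K/2$. Hence $\hat G(\hat w)-\hat\Lambda\preceq5KI$, and (\ref{sandwich}) gives $G(\hat w)/2\preceq8KI+\hat\Lambda-\Lambda_0$. Since $1-\hat w_j>1/2$ off $\hat H_k$, every $A\subseteq\hat J$ satisfies
\[
\|M_{A\hat H_k^c}\|^2\le2\|G(\hat w)_{AA}\|\le32K+4\|(\hat\Lambda-\Lambda_0)_{AA}\| .
\]
For $A=\hat J_k$, the last norm is at most $4k$. For $A=\hat J\cap T'$, it is at most $4\sqrt p\,|T'|\le8k\ell$. Adding the contributions proves the theorem. $\blacksquare$

\medskip\noindent{\it Proof of Theorem \ref{t2}.}
Let $k\in\mathcal K$ with $k>R$. The matrix $(\hat\Sigma_k-\Sigma)/\tau$ equals $Z_1$ on $\hat H_k\times\hat H_k$ and $-M$ elsewhere. By (\ref{e1}) and Theorem~\ref{t1},
\begin{equation}\label{twostage}
\|\hat\Sigma_k-\Sigma\|\le\tau\big(|\hat H_k|^{1/2}+2\|M_{\cdot\hat H_k^c}\|\big)\le C_1\tau\ell\sqrt k .
\end{equation}
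This also holds when $3K>p$, since the second term is then absent. The smallest power of two $k^*>R$ is at most $2R$ and belongs to $\mathcal K$. It passes the test in Step~4, so $\hat k\le k^*$. It follows that $\|\hat\Sigma-\Sigma\|\le3C_1\tau\ell\sqrt{k^*}$. $\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

\emph{Upper bound.} Take $k=\lfloor R_1\rfloor+1$. If $3K>p$, use $S_1$. Otherwise choose $H$ with $|H|\le K$ to minimize the maximum of $\|(Y_1)_{AB}\|$ over $|A|,|B|\le K$ with $B\subseteq H^c$. At the set $T$ of Lemma~\ref{l2}, this maximum is at most $2\sqrt K$. Thus $\|M_{T,T\setminus H}\|\le3\sqrt K$. Lemma~\ref{l2} and symmetry then give $\|M_{\cdot H^c}\|\le5\sqrt K$. Use $H$ in Step~3 and apply the first inequality in (\ref{twostage}).

\emph{Lower bound.} We adapt the mixture argument of Cai and Zhou (2012) to an unbalanced block. Let $(x,y)$ attain $R_1$. If $x$ is bounded by a constant, so is $R_1$, and two diagonal matrices differing by $c/\sqrt n$ in one entry give the result. Assume that $x$ is large, and put
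\[
g=\max(1,\lfloor y/2\rfloor),\qquad b=g\lfloor x/4\rfloor,\qquad\theta=c/\sqrt{n+xy}.
\]
Arrange $g^2$ coordinates in $g$ groups of size $g$. Let $\xi_1,\dots,\xi_b$ be independent indicator vectors, each selecting one uniform coordinate from every group. Let $v_1,\dots,v_b$ be independent uniform signs, and set
\[
\Theta=\theta(v_1\xi_1,\dots,v_b\xi_b),\qquad\Sigma=\frac12\begin{pmatrix}I&\Theta\\ \Theta^T&I\end{pmatrix}.
\]
The other variables are independent of these, with variance $1/2$.

By Chernoff's bound, every row of $\Theta$ has at most $x/2$ nonzero entries with probability at least $1-x^2e^{-x/12}\ge0.99$. If some row has more than $x/2+1$, replace $\Theta$ by zero. Then $\Theta\Theta^T$ has nonnegative entries and row sums at most $\theta^2xy\le1/2$. Since $g^2\le\nu(x)$, $g^2+b\le\nu(y)$ and $g+1\le\max(y,2)$, the distribution lies in $\cP(d)$.

Fix $j$. Condition on the other columns, and assume that they put at most $x/2$ entries in each row. Let $Q$ be the law of the sample when column $j$ is zero. Let $P_\pm$ be its law given $v_j=\pm1$, averaged over $\xi_j$. A Gaussian integral gives
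\[
1+\chi^2(P_\pm,Q)=E(1-\theta^2\xi^T\Omega\xi')^{-n},\qquad\Omega=(I-\Theta_{-j}\Theta_{-j}^T)^{-1},
\]
where $\xi,\xi'$ are independent copies of $\xi_j$. By its Neumann series, $\Omega$ is entrywise nonnegative with row sums at most $2$. So $h=\Omega\xi'$ has entries in $[0,2]$ and sum at most $2g$. With $\lambda=2n\theta^2\le2c^2$, the expectation over $\xi$ is at most
\[
Ee^{\lambda\xi^Th}\le\exp\Big\{g^{-1}\sum_i(e^{\lambda h_i}-1)\Big\}\le e^{4\lambda}.
\]
For small $c$, the total variation distance between $P_+$ and $P_-$ is thus at most $0.1$. Every estimate of $v_j$ is therefore wrong with probability at least $0.45\times0.99>0.44$.

Estimate $v_j$ by the sign of the sum of column $j$ in the off-diagonal block of $\tilde\Sigma$. With probability greater than $1/4$, at least $b/10$ signs are wrong and $\Theta$ has not been replaced. Multiplying the error of that block on the left by the unit vector $g^{-1}\one^T$ then gives $\|\tilde\Sigma-\Sigma\|\ge\theta\sqrt{b/40}$. As $b\asymp xy$, the claim follows. $\blacksquare$

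\subsection{Proof of Theorem \ref{t4}}

Put $\eta=(\log p)^{-2}$ and $\delta=\varepsilon/4$. A \emph{noise matrix} is a matrix with i.i.d.\ $\cN(0,1)$ entries. We need two devices. The first is a rejection kernel (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018), in a signed form as in Lou, Bresler and Pananjady (2024). The second underlies the rotations of Brennan and Bresler (2020).

\begin{lemma}\label{l4}
(i) There is a polynomial-time randomized map with the following property. Let its input $\xi$ have mean $\pi\in[0,1]$, with either $|\xi|\le1$ or $\xi\sim\cN(\pi,1)$. Then its output is within total variation distance $O(e^{-c\log^2p})$ of $(1-\pi)\cN(0,1)+\pi\cN(\eta,1)$.

(ii) Let $W=W_0+Z$, where $Z$ is a noise matrix independent of $(W_0,V)$, and let $\|V\|\le1$. From $W$ and $V$ one can generate $VW_0+Z'$, where $Z'$ is a noise matrix independent of $(W_0,V)$. The same holds for multiplication on the right.
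\end{lemma}

\noindent{\it Proof.}
(i) Let $\phi$ be the standard normal density, $\psi(z)=e^{\eta z-\eta^2/2}-1$ and $f_\xi=(1+\xi\psi)\phi$. The function $f_\xi$ integrates to one, and its average over $\xi$ is the target density. If $|\xi|\le(\log p)/4$, then $|\xi\psi|\le1/2$ on $[-\log p,\log p]$. In that case, sample from the normalized restriction of $f_\xi$ to this interval by rejection, with at most $\lceil\log^2p\rceil$ trials. In all other cases output zero. Normal tail bounds, together with $\int|f_\xi|\le1+2|\xi|$, give the stated error.

(ii) Output $VW+(I-VV^T)^{1/2}Z''$, with a fresh noise matrix $Z''$. $\blacksquare$

\medskip
Suppose that (\ref{toogood}) holds, and write $\Delta=p^{-\varepsilon}\min(1,\sqrt{\rho/n})$. Run the estimate on $\lceil C\log p\rceil$ independent batches, and return an output lying within $2\Delta$ of a majority of the outputs. This uses $n'=n\lceil C\log p\rceil$ observations and has error at most $3\Delta$ with probability at least $1-p^{-2}$. We use this amplified estimate below. Unqualified statements about random objects hold with probability tending to one.

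\medskip\noindent{\it Part (i).}
Theorem~\ref{t3} forces $\rho=R_2\ge p^\varepsilon R_1$ for large $p$. Let $(x,y)$ attain $R_2$. Since $x\le d_1\le R_1$, we have $y\ge p^\varepsilon$. Take a planted clique instance with
\[
N=\lceil x^2\rceil\le p,\qquad\kappa=\lfloor xp^{-\delta}\rfloor\le N^{1/2-\delta}.
\]
Split the vertices into a first part of size $N_1=\lceil xy/2\rceil$ and a second of size $N_2=N-N_1$. If the clique is present, let $A$ and $B$ be its two parts. Their sizes satisfy $a\asymp yp^{-\delta}$ and $b=\kappa-a\asymp xp^{-\delta}$. We will produce a sample in which $A$ is correlated with $B$, while the variables in $B$ are mutually uncorrelated, as the profile may require.

Code edges by $1$ and non-edges by $-1$, and apply Lemma~\ref{l4}(i). Turn each output $z$ into two entries $(z\pm z')/\sqrt2$ with a fresh $z'\sim\cN(0,1)$, one on each side of the diagonal. Fill the diagonal with noise, and keep the columns of the second part. Up to vanishing total variation error, we obtain an $N\times N_2$ matrix $W=W_0+Z$. Here $W_0$ equals $\eta_1=\eta/\sqrt2$ on pairs of distinct clique vertices, and zero elsewhere.

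Suppose for the moment that $a$ is known, and put $\alpha=1/(12\sqrt{n'+xy})$. Since $\alpha^2ab\le1$, the intermediate value theorem gives $\gamma\in[0,\alpha^2\eta_1^2a]$ with
\begin{equation}\label{cancel}
(b-2)\gamma^2-2\gamma+\alpha^2\eta_1^2a=0 .
\end{equation}
Let $\beta=\gamma/\eta_1\le\alpha^2y$. Draw noise matrices $G_1$ and $G_2$ of sizes $n'\times N_1$ and $n'\times N_2$, and set $V=(\alpha G_1,-\beta G_2)$. Except with superpolynomially small probability,
\[
\|V\|\le3\alpha\sqrt{n'+xy}+3\alpha^2y\sqrt{n'+N}\le1,
\]
because $y\sqrt{n'+N}\le3(n'+xy)$. By Lemma~\ref{l4}(ii) we can generate $(G_1,\ G_2+VW_0+Z')$, up to that error in total variation. Its rows are i.i.d.\ centered normal vectors.

Without a clique, their covariance is $\diag(I,2I)$. With a clique, it is
\[
\begin{pmatrix}I&\alpha\eta_1\one_A\one_B^T\\[2pt] \alpha\eta_1\one_B\one_A^T&\ I+\{I-\gamma(\one_B\one_B^T-\Pi_B)\}^2+\alpha^2\eta_1^2a\,\one_B\one_B^T\end{pmatrix}.
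\]
By (\ref{cancel}), the lower right block is diagonal. Rows in $A$ have $b+1\le x$ nonzero entries, and rows in $B$ have $a+1\le y$. Also $a\le\nu(x)$ and $a+b\le\nu(y)$, and both covariance matrices have norm at most $4$. After halving the observations and appending independent coordinates, both distributions lie in $\cP(d)$.

The off-diagonal block is zero without a clique. With a clique, its norm is at least
\[
c\eta p^{-\delta}\sqrt{xy/(n'+xy)},
\]
which exceeds $6\Delta$ for large $p$. Run the construction for every candidate value $1\le a\le\min(y,\kappa-2)$. Declare a clique if, in some run, the estimated off-diagonal block has norm greater than $3\Delta$. Without a clique, every candidate produces the null distribution, so a false alarm has probability at most $p^{-1}+o(1)$. With a clique, the correct candidate detects it. As $N\ge p^{2\varepsilon}$, the test runs in time polynomial in $N$. This contradicts (PC).

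\medskip\noindent{\it Part (ii).}
By part (i), applied with $\varepsilon/2$ along subsequences, we may assume that $R=R_3\ge p^\varepsilon\max(R_1,R_2)$. Let $(x,y)$ attain $R_3$, and put $q=xy/\sqrt p$ and $t=x^2/p$. From $x\le R_1$ and (\ref{three}),
\begin{equation}\label{range}
p^\varepsilon\le y\le q<p^{1/6},\qquad1\le t<q,\qquad q^2x<p^{11/12}.
\end{equation}
Take a bipartite instance with
\[
N_1=\lfloor q^2\rfloor,\quad\kappa_1=\lfloor qp^{-\delta}\rfloor,\quad N_2=\lfloor p/2\rfloor,\quad\kappa_2=\lfloor N_2^{1/2-\delta}\rfloor .
\]
These parameters are covered by (BPC). Lemma~\ref{l4}(i) turns the instance into $\eta\one_A\one_B^T+Z$, where $A,B$ are the planted sets and are empty under the null.

\emph{Creating the decoys.} We spread the planted columns with a centered random graph, a device of Bresler and Jiang (2023), and then sparsify. Let $\Gamma$ be an $N_2\times N_2$ matrix of independent Bernoulli$(t/N_2)$ entries. The matrix Bernstein inequality (Tropp, 2012) gives $\|\Gamma-E\Gamma\|\le C\sqrt t\log p$. So $V=\eta(\Gamma-E\Gamma)/\sqrt t$ has norm at most one. Put
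\[
\mu=\eta^2/\sqrt t,\qquad c_j=\sum_{l\in B}\Gamma_{lj},\qquad\bar c=\kappa_2t/N_2 .
\]
Apply Lemma~\ref{l4}(ii) with $V$ on the right, and add $\mu\bar c$ to every entry. Given $A,B,\Gamma$, the entries are now independent $\cN(\pi_{ij},1)$, where
\[
\pi_{ij}=\mu c_j\quad(i\in A),\qquad\pi_{ij}=\mu\bar c\quad(i\notin A).
\]
Since $\bar c=O(p^{-1/3})$, we have $\max_jc_j\le3$, and hence $\pi_{ij}\in[0,1]$. A second application of Lemma~\ref{l4}(i) yields $\eta\Xi+Z$. Here $\Xi$ has conditionally independent Bernoulli$(\pi_{ij})$ entries, and $Z$ is an independent noise matrix.

\emph{The degrees of $\Xi$.} In the planted case, $\sum_jc_j$ lies between $\kappa_2t/2$ and $2\kappa_2t$. So $B'=\{j:c_j>0\}$ has size at most $2\kappa_2t=o(x^2/\sqrt p)$. We record three consequences.
\begin{itemize}
\item Each row sum has conditional mean at most $2\mu\kappa_2t=o(x)$. By Chernoff's bound, all row sums are at most $x/2$.
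\item The rows in $A$ are supported on $B'$. Their contribution to a column sum has conditional mean at most $3\mu\kappa_1=o(y)$, because $q/\sqrt t=y$. It is therefore at most $y/2$ in every column.
\item The contribution of the other rows to a column sum has mean at most $q^2x/p<p^{-1/12}$, by (\ref{range}). It reaches $13$ with probability at most $p^{-13/12}$, so it is at most $12$ in every column.
\end{itemize}
Under the null, (\ref{rc}) now gives $\|\Xi\|\le\sqrt{6x}\le p^{-\varepsilon/2}\sqrt{6R}$. In the planted case, the block $A\times B'$ contains at least $\mu\kappa_1\kappa_2t/4$ ones, so
\[
\|\Xi\|\ge\frac{\mu\kappa_1\kappa_2t/4}{\sqrt{2\kappa_1\kappa_2t}}\ge c\eta^2p^{-\varepsilon/4}\sqrt R .
\]
In both cases $\|\Xi\|^2\le xy\le p$.

\emph{Generating the sample.} Draw an $n'\times N_2$ noise matrix $G$, and put $\alpha=1/(4\sqrt{n'})$. Since $n'\ge p$, we have $\|\alpha G\|\le1$. Lemma~\ref{l4}(ii) produces $(\alpha\eta G\Xi^T+Z',\ G)$. Up to vanishing total variation error, its rows are, given $\Xi$, i.i.d.\ normal with covariance
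\[
\begin{pmatrix}I+\Theta\Theta^T&\Theta\\ \Theta^T&I\end{pmatrix},\qquad\Theta=\alpha\eta\Xi,\quad\|\Theta\|\le1/4 .
\]
The first $N_1\le\nu(x)$ rows have at most $N_1+x/2\le x$ nonzero entries. Rows in $B'$ have at most $y$, and $N_1+|B'|\le x^2/\sqrt p\le\nu(y)$. All other rows have at most $13$. After halving and padding as before, the distribution lies in $\cP(d)$ under both hypotheses.

The off-diagonal block has norm $O(\alpha\eta p^{-\varepsilon/2}\sqrt R)$ under the null, and at least $c\alpha\eta^3p^{-\varepsilon/4}\sqrt R$ in the planted case. The difference exceeds $6\Delta=6p^{-\varepsilon}\sqrt{R/n}$ for large $p$. Thresholding the norm of the estimated block thus gives a successful polynomial-time test, contradicting (BPC). $\blacksquare$

\section*{References}
\begin{description}
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. {\it Conference on Learning Theory}.
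\item Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. {\it Annals of Statistics}, {\bf 36}, 2577--2604.
\item Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. {\it Conference on Learning Theory}.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. {\it Conference on Learning Theory}.
\item Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. {\it Conference on Learning Theory}.
\item Bresler, G. and Jiang, T. (2023). Detection-recovery and detection-refutation gaps via reductions from planted clique. {\it Conference on Learning Theory}.
\item Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. {\it Probability Theory and Related Fields}, {\bf 161}, 781--815.
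\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\it Annals of Statistics}, {\bf 40}, 2389--2420.
\item Cheng, Y., Diakonikolas, I. and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. {\it Symposium on Discrete Algorithms}.
\item d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. {\it SIAM Review}, {\bf 49}, 434--448.
\item El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. {\it Annals of Statistics}, {\bf 36}, 2717--2756.
\item Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. {\it Annals of Statistics}, {\bf 45}, 2074--2101.
\item Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. {\it IEEE Transactions on Information Theory}, {\bf 58}, 6064--6078.
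\item Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. {\it Theory of Probability and Its Applications}, {\bf 35}, 454--466.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. {\it Annals of Statistics}, {\bf 43}, 1089--1116.
\item Tan, K. M., London, P., Mohan, K., Lee, S.-I., Fazel, M. and Witten, D. (2014). Learning graphical models with hubs. {\it Journal of Machine Learning Research}, {\bf 15}, 3297--3331.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics}, {\bf 12}, 389--434.
\item Vershynin, R. (2011). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\item Zhao, J., Zhao, H. and Zhu, L. (2014). Estimation for ultra-high dimensional factor model: a pivotal variable detection-based approach. arXiv:1409.5732.
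\end{description}

\end{document}
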